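# Non-dominated partitions and lossless contraction in random imprecise probabilistic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** When the edges of a graph carry probability intervals, the most probable $k$-partition is replaced by a set of non-dominated ones. We ask how large this set is on a random instance, and when an edge can be contracted without changing it. Let the log-odds intervals of the complete graph on $n$ vertices have independent standard Gaussian centres and half-width $\lambda n^{-3/2}$. For fixed $k\ge2$ and $\lambda\to\infty$, we show that with high probability there are $\exp(\Theta(\min(\lambda,n)))$ non-dominated partitions. For $k=2$, with high probability the graph can be contracted to $n^{o(1)}$ vertices without loss if $\lambda\le\log\log n$, whereas no edge can be contracted without loss if $\lambda\ge C\log n$. For $k=2$ we also treat a class of bounded, centred, non-Gaussian laws with random widths.

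## 1 Introduction

Clustering from pairwise observations often rests on little data per pair, and intervals are then a natural description of the probability that two elements belong together. Davot, Destercke and Savourey (2022) proposed to return, in this setting, every $k$-partition that no other one beats under all admissible probabilities. They proved that finding one such partition is NP-hard. Their heuristic contracts a set of likely edges, called a pattern, before enumerating. In their experiments the exact output grows quickly with the width of the intervals, and contraction can lose almost all of it.

This raises two questions. How fast does the output grow with the imprecision? And could a better pattern avoid the loss? We study both on random instances without planted groups.

With Gaussian log-odds and fixed $k$, we determine the order of the logarithm of the output size (Theorem 1 and Corollary 1). For $k=2$, we obtain the same estimates for a class of bounded laws, together with the limiting probability that the output is a single partition (Theorem 2). Our main result concerns Gaussian log-odds and $k=2$. Lossless contraction becomes impossible, *whatever the pattern*, at a half-width of order $n^{-3/2}\log n$, where the output still has polynomial size (Theorem 3 and Corollary 2).

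The closest work is that of Friedlander (2026), who sharpens the isolation bound of Beier and Vöcking (2006) for 0/1 problems with Gaussian costs. He obtains an exact formula and an exponential limit law for the stability radius. In our terms this describes the event that there is exactly one non-dominated solution. We use the same translation of optimality cones, but we count solutions after uniqueness has failed, and Theorem 2 needs no Gaussian component. Hoshen, Samotij and Zhukovskii (2024) show that the nearly maximum cuts of a random graph agree on almost all vertices. Theorem 3 concerns the opposite regime, in which all agreement disappears.

Our proof needs many distant near-optima in the Sherrington–Kirkpatrick model. Such "multiple valleys" were constructed by Chatterjee (2009), Ding, Eldan and Zhai (2015), and Chen, Handschy and Lerman (2018). The last authors find exponentially many within any fixed fraction of the optimum, and ask for a window that shrinks with $n$. Lemma 1 reaches relative windows of order $1/n$. It gives linear separation, which is weaker than their near-orthogonality.

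## 2 Notations and problem definition

Let $G$ be the complete graph on $n$ vertices, with edge set $E$ and $m=\binom n2$. A *$k$-partition* has $k$ non-empty blocks. We identify it with the vector $z\in\{-1,1\}^E$ in which $z_e=1$ exactly when $e$ lies inside a block.

Each edge has an interval $\mathcal P(e)\subset(0,1)$. A *realisation* $R$ picks $R(e)\in\mathcal P(e)$ for every $e$, and gives $z$ the probability
$$R(z)=\prod_{z_e=1}R(e)\prod_{z_e=-1}(1-R(e)).$$
We say that $z'$ *dominates* $z$ if $R(z')>R(z)$ for all $R$. The set of non-dominated $k$-partitions is $\mathcal M_{G,k}$, or simply $\mathcal M$. It grows when the intervals are enlarged. Dominance is a strict partial order, so every partition outside $\mathcal M$ is dominated by a member of $\mathcal M$.

Write the image of $\mathcal P(e)$ under $\operatorname{logit}(p)=\log(p/(1-p))$ as $[c_e-r_e,c_e+r_e]$. When all $r_e$ equal $r$, we write $\mathcal M=\mathcal M_r(c)$. Let
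$$h(c)=\max_z\langle c,z\rangle,\qquad K_z=\{c:\langle c,z\rangle=h(c)\}.$$
The cones $K_z$ cover $\mathbb R^E$ and overlap in null sets. The following description is standard in interval optimisation (Kasperski, 2008).

*Property 1* The partition $z'$ dominates $z$ if and only if $\langle c,z'-z\rangle>\sum_e r_e|z'_e-z_e|$. In particular,
$$z\in\mathcal M_r(c)\iff c+rz\in K_z,\qquad \mathcal M_r(c)=\{z\}\iff c-rz\in\operatorname{int}K_z.$$

***Proof*** If $w_e=\operatorname{logit}R(e)$, then $2\log(R(z')/R(z))=\langle w,z'-z\rangle$. Minimising over $w$ gives the first claim. The others follow from $\|z'-z\|_1=\langle z,z-z'\rangle$. □

A *pattern* is a set $X$ of edges. Contracting it restricts the problem to the partitions that contain $X$, and returns the set $\mathcal M(X)$ of those not dominated within this class. We call $X$ *lossless* if $\mathcal M(X)=\mathcal M$. An edge is *safe* if it belongs to all members of $\mathcal M$, and *decided* if it belongs to all or to none.

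*Property 2* A pattern is lossless if and only if all its edges are safe.

***Proof*** Necessity is clear. If all edges of $X$ are safe, then $\mathcal M\subseteq\mathcal M(X)$. Any other partition is dominated by a member of $\mathcal M$, which contains $X$, so it is not in $\mathcal M(X)$. □

Throughout, $g$ is a standard Gaussian vector in $\mathbb R^E$. The *Gaussian instance* has $c=g$ and constant half-width $r=\lambda n^{-3/2}>0$. "With high probability" (w.h.p.) refers to $n\to\infty$. The letters $C$ and $\alpha$ denote positive constants that may change from line to line.

We use four known facts. For the first see Boucheron, Lugosi and Massart (2013), and for the next two see Vershynin (2018, Sects. 7.4 and 8.6).

* **Concentration.** If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $1\le\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2L^2/2}$ for all real $t$. Hence each tail at distance $s$ from the mean is at most $e^{-s^2/(2L^2)}$. The maximum of $N$ centred variables of this kind has mean at most $L\sqrt{2\log N}$.
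* **Sudakov's inequality.** If $N$ centred jointly Gaussian variables are pairwise at $L^2$-distance at least $s$, their maximum has mean at least $\alpha s\sqrt{\log N}$.
* **Talagrand's comparison.** Let $X,Y$ be centred processes on a finite set, with $Y$ Gaussian. If $\mathbb P(|X_i-X_j|>s)\le2\exp(-s^2/(2\mathbb E(Y_i-Y_j)^2))$ for all $i,j$ and $s>0$, then $\mathbb E\max X\le C\,\mathbb E\max Y$.
* **The Parisi constant.** The quantity $n^{-3/2}\max_{x\in\{\pm1\}^n}\sum_{i<j}g_{ij}x_ix_j$ converges in mean to a constant $p_*$ (Guerra and Toninelli, 2002). It converges in probability to the same limit for bounded i.i.d. weights of mean $0$ and variance $1$ (Carmona and Hu, 2006).

Numerically $p_*\approx0.763$, but we only need $0.53<p_*<0.84$. Choosing the signs greedily gives $p_*\ge\frac23\sqrt{2/\pi}$, and the bound on maxima gives $p_*\le\sqrt{\log2}$.

## 3 Analysis of the output size

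### 3.1 Gaussian instances

The upper bound below comes from translating each cone. For the lower bound, we move every instance against its own optimum. This increases the Gaussian measure of the cones, so their translates must overlap, and overlaps produce non-dominated partitions. Part (c) follows from Lemma 3.2 of Friedlander (2026) and is included for later use.

**Theorem 1** *Consider the Gaussian instance with $2\le k\le n$, and let $\theta=r\,\mathbb Eh(g)$.*

*(a) $e^{\theta-r^2m/2}\le\mathbb E|\mathcal M|\le e^\theta$. The upper bound also holds for the centres $\mu+g$, for any fixed $\mu\in\mathbb R^E$.*

*(b) For all $t>0$, $\ \mathbb P(\log|\mathcal M|\le\theta/2-r^2m/4-t)\le e^{-t/2}$.*

*(c) $e^{-\theta-r^2m/2}\le\mathbb P(|\mathcal M|=1)\le e^{-\theta}$.*

***Proof*** For any function $Y\ge0$ and real $s$,
$$\mathbb E\,Y(g+sz)=\mathbb E\big[Y(g)e^{s\langle g,z\rangle-s^2m/2}\big].\tag{1}$$
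Apply this to the indicator of $K_z$ with $s=\pm r$, and sum over $z$. Property 1 gives
$$\mathbb E|\mathcal M|=\mathbb Ee^{rh(g)-r^2m/2},\qquad\mathbb P(|\mathcal M|=1)=\mathbb Ee^{-rh(g)-r^2m/2}.$$
For the centres $\mu+g$, the first equality becomes an upper bound because $\langle g,z\rangle\le h(g)$. As $h$ is $\sqrt m$-Lipschitz, (a) and (c) follow from concentration.

For (b), let $s=r/2$. Inclusion of intervals gives $\mathcal M_s(g-sz)\subseteq\mathcal M_r(g)$. By (1),
$$1=\sum_z\mathbb E\frac{\mathbf 1\{g+sz\in K_z\}}{|\mathcal M_s(g)|}
=\sum_z\mathbb E\frac{\mathbf 1\{g\in K_z\}\,e^{sh(g)-s^2m/2}}{|\mathcal M_s(g-sz)|}
\ge\mathbb E\frac{e^{sh(g)-s^2m/2}}{|\mathcal M|}.$$
The Cauchy–Schwarz inequality now yields
$$\mathbb E|\mathcal M|^{-1/2}\le\big(e^{s^2m/2}\,\mathbb Ee^{-sh(g)}\big)^{1/2}\le e^{-\theta/4+r^2m/8},$$
and Markov's inequality concludes. □

**Corollary 1** *Fix $k\ge2$ and let $\lambda\to\infty$. In the Gaussian instance, w.h.p. $\log|\mathcal M|=\Theta(\min(\lambda,n))$. If moreover $\lambda=o(n)$, then w.h.p.*
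$$\big(\tfrac12-o(1)\big)\theta\le\log|\mathcal M|\le(1+o(1))\theta.\tag{2}$$

***Proof*** There are at most $k^n$ partitions, so $\theta\le\lambda\sqrt{\log k}$. Making $k-2$ fixed vertices singletons and splitting the others optimally gives $\theta\ge(p_*-o(1))\lambda$. Here, forbidding the constant sign vectors changes the mean optimum by only $O(n)$.

Since $r^2m\le\lambda^2/(2n)$, Theorem 1 and Markov's inequality give both claims for $\lambda\le n$. For $\lambda>n$, use monotonicity in $r$ and $|\mathcal M|\le k^n$. □

### 3.2 Other laws and random widths

We now take $k=2$ and draw the intervals directly on the probability scale:
$$\mathcal P(e)=[q_e-\delta\ell_e,\ q_e+\delta\ell_e].$$
The scale $\delta>0$ depends on $n$. The pairs $(q_e,\ell_e)$ are i.i.d., with a fixed law such that:

* $q_e$ has a density that is continuous and positive on a compact subinterval of $(0,1)$, and zero elsewhere;
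* $\operatorname{logit}(q_e)$ has mean $0$ and variance $\sigma^2$;
* $\ell_e\in[0,1]$ has positive mean, and may depend on $q_e$.

An example is the generator of Davot et al. (2022) with a single group and midpoints uniform on a range symmetric about $1/2$.

Two 2-partitions differ on a cut, so widths matter only through their averages over cuts. We can therefore replace translations by a flow whose speed varies from edge to edge. The right speed is the Stein kernel (Stein, 1986).

**Theorem 2** *Under these assumptions, let*
$$\theta=\frac{p_*\,\delta\,n^{3/2}}{\sigma}\;\mathbb E\frac{\ell_e}{q_e(1-q_e)},$$
*and suppose that $\theta=o(n)$. Then $\mathbb P(|\mathcal M_{G,2}|=1)=e^{-\theta}+o(1)$. If also $\theta\to\infty$, then (2) holds w.h.p.*

***Proof*** Constants here may depend on the law. Fix a small $\eta>0$. Call a vector of $\mathbb R^E$ *$\eta$-flat* if its average over every non-empty cut lies in $[1-\eta,1+\eta]$. By Hoeffding's inequality, a vector of bounded i.i.d. entries of mean $1$ fails to be $\eta$-flat with probability at most
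$$\sum_{1\le j\le n/2}2n^je^{-\alpha\eta^2jn}=o(1).$$

*Reduction to constant width.* Dividing all log-odds by $\sigma$ preserves dominance. Put
$$c_e=\operatorname{logit}(q_e)/\sigma,\qquad w_e=\frac{\ell_e}{\sigma q_e(1-q_e)},\qquad r=\delta\,\mathbb Ew_e,$$
so that $\theta=p_*rn^{3/2}$. Since $\delta\to0$, each rescaled interval extends by $(1+o(1))\delta w_e$ on either side of $c_e$, uniformly in $e$. By Property 1 and the flatness of $w/\mathbb Ew_e$, w.h.p.
$$\mathcal M_{(1-2\eta)r}(c)\subseteq\mathcal M\subseteq\mathcal M_{(1+2\eta)r}(c).$$
Now $\eta$ is arbitrary, and $e^{-(1+O(\eta))\theta}=e^{-\theta}+O(\eta)$ uniformly in $\theta$. It therefore suffices to treat $\mathcal M_r(c)$, with errors $O(\eta\theta)$ allowed in the exponents.

*The flow.* Let $f$ be the density of $c_e$, let $I$ be its support, and set
$$a(t)=\frac1{f(t)}\int_t^{\max I}uf(u)\,du.$$
Since $c_e$ is centred, $a$ is continuous, positive inside $I$, and $O(\operatorname{dist}(t,\partial I))$. By Fubini's theorem, $\mathbb Ea(c_e)=\mathbb Ec_e^2=1$.

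Thus $A(t)=\int_0^tdu/a(u)$ is a diffeomorphism from the interior of $I$ onto $\mathbb R$. Let $\phi_s(t)=A^{-1}(A(t)+s)$. We have $\partial_s\phi_s=a(\phi_s)$, $\phi_s'=a(\phi_s)/a$ and $(af)'(t)=-tf(t)$. Therefore, uniformly in $t$ as $s\to0$,
$$\phi_s(t)=t+s(a(t)+o(1)),\qquad f(\phi_s(t))\phi'_s(t)=f(t)e^{-\int_0^s\phi_u(t)du}=f(t)e^{-st+O(s^2)}.$$

Let $F_{s,z}(c)=(\phi_{sz_e}(c_e))_e$. Its inverse is $F_{-s,z}$. Let $\Omega_\eta$ be the set of $c$ for which $(a(c_e))_e$ is $\eta$-flat and $|h(c)/(p_*n^{3/2})-1|\le\eta$. Then $\mathbb P(\Omega_\eta)\to1$.

Take $|s|\le2r$ and $n$ large, and note that $rm=o(n^{3/2})$ and $r^2m=o(\theta)$. For $c\in\Omega_\eta$ we get
$$F_{s,z}(c)\in\Omega_{2\eta},\qquad F_{s,z}(c)_e=c_e+sz_eb_e\ \text{ for some non-negative $2\eta$-flat } b.\tag{3}$$
For measurable $S\subseteq K_z\cap\Omega_{2\eta}$, a change of variables gives
$$\mathbb P(F_{s,z}(S))=\mathbb P(S)\,e^{-(s/r)\theta+O(\eta\theta)}.\tag{4}$$

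*Upper bound in (2).* Let $s=r/(1-2\eta)$. If $c\in\Omega_\eta$ and $z\in\mathcal M_r(c)$, then (3) gives $c\in F_{-s,z}(K_z\cap\Omega_{2\eta})$. Summing (4) over $z$ yields
$$\mathbb E\big[|\mathcal M_r(c)|\mathbf 1_{\Omega_\eta}\big]\le e^{(1+O(\eta))\theta},$$
and Markov's inequality applies.

*Lower bound in (2).* Let $s=r/(2+4\eta)$ and $S=\{c\in\Omega_\eta:|\mathcal M_r(c)|\le N\}$. Suppose that $F_{-s,z}(c)=F_{-s,z'}(c')$ with $c\in S\cap K_z$ and $c'\in S\cap K_{z'}$. By (3), $|c_e-c'_e|$ has average at most $r$ on every cut, so $z'\in\mathcal M_r(c)$.

Hence no point lies in more than $N$ of the sets $F_{-s,z}(S\cap K_z)$, and their probabilities sum to at most $N$. By (4), $\mathbb P(S)\le Ne^{-(1/2-O(\eta))\theta}$, which gives the lower bound.

*Uniqueness.* Let $s=r/(1+2\eta)$. If $c\in\Omega_\eta$ and $\mathcal M_r(c)=\{z\}$, then $c\in F_{s,z}(K_z\cap\Omega_{2\eta})$. Conversely, for $s'=r/(1-3\eta)$, every $c\in F_{s',z}(K_z\cap\Omega_\eta)$ has $\mathcal M_r(c)=\{z\}$. Summing (4) over $z$ in both cases gives
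$$\mathbb P(|\mathcal M_r(c)|=1)=e^{-(1+O(\eta))\theta}+o(1).\qquad\square$$

## 4 Patterns

In this section the instance is Gaussian and $k=2$. A large output does not by itself rule out safe edges, since its members might all agree outside a few vertices. We first show that near-optimal partitions are spread out, and then use this to separate any given pair.

We encode a partition by $x\in\{\pm1\}^n$, up to sign, with $z^x_{ij}=x_ix_j$ and score $H_c(x)=\langle c,z^x\rangle$. Let $d(x,y)$ be the smaller of the Hamming distances from $x$ to $y$ and to $-y$. Let
$$D(x,y)=\|z^x-z^y\|_1=2d(x,y)(n-d(x,y))\ge n\,d(x,y).$$
Both $d$ and $D$ satisfy the triangle inequality.

Except when quoting Theorem 1, we also admit the constant vector $\mathbf 1$, and define $h$ and the cones $K_x$ accordingly. This is harmless for $\lambda\le n/4$. Indeed, with probability $1-Ce^{-\alpha n}$ we have $h(g)-H_g(\mathbf 1)>n^{3/2}/4\ge2rm$. The constant vector is then dominated, and by transitivity its presence does not change $\mathcal M$.

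### 4.1 Distant near-optimal partitions

We repeat the overlap argument with a different map. It again increases the measure, but it makes the old optimum strictly better than every partition near it. Partitions responsible for an overlap must then be far apart.

**Lemma 1** *There are constants $\varepsilon,\alpha,C>0$ such that the following holds for $n$ large and $0<\Delta\le n/500$. With probability at least $1-Ce^{-\alpha\Delta}$, there are at least $e^{\Delta/200}$ vectors $x$, pairwise at distance $d>\varepsilon n$, with $H_g(x)\ge h(g)-4\Delta\sqrt n$.*

***Proof*** Put $t=\Delta/n$, $\eta=1/400$ and $p_g=h(g)/n^{3/2}$. Let $\Omega$ be the event that $|p_g-p_*|\le\eta$ and that
$$\Big|\sum_{i<j,\ i,j\in T}g_{ij}x_ix_j\Big|\le\frac{\eta}{16}\sqrt n\,|T|\quad\text{for all $x$ and all }|T|\le\varepsilon n.\tag{5}$$
There are at most $(2e/\varepsilon)^{\varepsilon n}$ pairs $(T,x|_T)$, and each violates (5) with probability at most $2e^{-\eta^2n/256}$. For a small enough constant $\varepsilon\le\eta/4$, this and the concentration of $h$ give $\mathbb P(\Omega^c)\le Ce^{-\alpha n}$.

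*The map.* Let $M(v)=\int_0^\infty e^{-vs-s^2/2}ds$ be the Mills ratio. It is positive, decreasing and convex, and $M'(v)=vM(v)-1$. Define
$$\kappa=1/M(-p_*),\qquad\psi(u)=1-\kappa M(u-p_*).$$
Since $M(-0.53)>2$, we have $p_*-\kappa>0.03$. The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'(0)=p_*+\kappa<2$. For $u\ge0$ it satisfies
$$0\le\psi(u)\le\min(1,2u),\qquad0\le\psi'(u)\le2,\qquad(u-p_*)\psi(u)-\psi'(u)=u-p_*-\kappa.\tag{6}$$

For $g\in K_x$, let $L_i=n^{-1/2}x_i\sum_{j\ne i}g_{ij}x_j$. Optimality of $x$ gives $L_i\ge0$, and $\sum_iL_i=2np_g$. Write $\psi_i=\psi(L_i)$, and let $\bar\psi$ be the average of the $\psi_i$. Define $\Phi_x$ on $K_x$ by
$$\Phi_x(g)_{ij}=g_{ij}-\frac t{\sqrt n}\,x_ix_j\,(\psi_i+\psi_j-\bar\psi-\eta).$$
Each coordinate moves by at most $2t/\sqrt n$.

*The map increases the measure.* It transforms the vector $L$ into
$$L-tQ\psi(L)+t\eta(1-1/n)\mathbf 1,\qquad Q=\frac{n-2}nI+\frac1{n^2}\mathbf 1\mathbf 1^{\mathsf T}.$$
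Since $0\preceq Q\preceq I$ and $2t<1$, this transformation is injective on the non-negative orthant. So $\Phi_x(g)$ determines $L$ and then $g$, and $\Phi_x$ is injective.

Let $W=\operatorname{diag}(\psi'(L_i))$. By the identity $\det(I-AB)=\det(I-BA)$, the Jacobian of $\Phi_x$ is
$$\det(I-tW^{1/2}QW^{1/2})\ge\det(I-tW)\ge\exp\Big(-t\sum_i\psi'(L_i)-4t^2n\Big).$$
The logarithm of the ratio of the Gaussian densities at $\Phi_x(g)$ and at $g$ is
$$\langle g,g-\Phi_x(g)\rangle-\tfrac12\|g-\Phi_x(g)\|_2^2\ge t\sum_iL_i\psi_i-tn(\bar\psi+\eta)p_g-t^2n.$$
Add the two exponents and use (6). On $\Omega$, the sum is at least
$$\Delta\,(2p_g-p_*-\kappa-2\eta-5t)\ge\Delta\,(0.03-4\eta-5t)\ge\Delta/100.$$
Thus $\Phi_x$ multiplies the probability of any measurable subset of $K_x\cap\Omega$ by at least $e^{\Delta/100}$.

*The map makes $x$ a strict local optimum.* Let $g\in K_x\cap\Omega$ and $1\le\tau=|T|\le\varepsilon n$. Put
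$$J(g)=\sum_{i\in T,\,j\notin T}g_{ij}x_ix_j.$$
Flipping $T$ lowers the score of $x$ by $2J(g)$, so $J(g)\ge0$. By (5), $\sqrt n\sum_{i\in T}L_i\le J(g)+\eta\sqrt n\,\tau/8$. Using (6) and $\sum_{j\notin T}\psi_j\le n\bar\psi$, we obtain
$$\begin{aligned}\sum_{i\in T,\,j\notin T}(\psi_i+\psi_j-\bar\psi-\eta)&\le2n\sum_{i\in T}L_i+\tau^2-\eta\tau(n-\tau)\\&\le2\sqrt n\,J(g)+n\tau\big(\eta/4+\varepsilon-\eta(1-\varepsilon)\big)\\&<2\sqrt n\,J(g).\end{aligned}$$
Hence $J(\Phi_x(g))>(1-2t)J(g)\ge0$. Under the weights $\Phi_x(g)$, the vector $x$ therefore beats every $y$ with $0<d(x,y)\le\varepsilon n$.

*Counting overlaps.* Suppose that $\Phi_x(g)=\Phi_y(g')$ with $x\ne\pm y$, $g\in K_x\cap\Omega$ and $g'\in K_y\cap\Omega$. Strict local optimality of both $x$ and $y$ forces $d(x,y)>\varepsilon n$. Moreover $\|g-g'\|_1\le4tm/\sqrt n\le2\Delta\sqrt n$, so $H_g(y)\ge h(g)-4\Delta\sqrt n$.

Let $S$ be the set of $g\in\Omega$ for which the conclusion of the lemma fails. Taking one $x$ from each pair $\pm x$, no point lies in more than $e^{\Delta/200}$ of the sets $\Phi_x(S\cap K_x)$. Therefore $e^{\Delta/100}\mathbb P(S)\le e^{\Delta/200}$, that is, $\mathbb P(S)\le e^{-\Delta/200}$. □

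### 4.2 Adding two vertices

To study an edge $uv$, we shall remove its endpoints and put them back, as in the cavity method (Mézard, Parisi and Virasoro, 1987). The next lemma says that putting them back rarely raises the optimum by much. Its proof uses the rotation argument of Maurey and Pisier (Pisier, 1986).

**Lemma 2** *Let $w\sim\mathcal N(0,2I_n)$ be independent of $g$. For all $s>0$,*
$$\mathbb P\Big(\max_y\,[H_g(y)+\langle w,y\rangle]>h(g)+s\sqrt n\Big)\le Ce^{-s}.$$

***Proof*** We may assume $s\ge6$. Let $g'$ be an independent copy of $g$, let $B$ be a constant chosen below, and set
$$\nu(g)=\mathbb E_{g'}h(g+Bg'/\sqrt n)-h(g).$$

We first bound $\nu$. Let $g_u=g\cos u+g'\sin u$ and $\omega=\arctan(B/\sqrt n)$. Since $h$ is non-negative and positively homogeneous,
$$h(g+Bg'/\sqrt n)-h(g)\le\frac{B^2}{2n}h(g_\omega)+\int_0^\omega\langle\nabla h(g_u),\dot g_u\rangle\,du.$$
For each $u$ the integrand has law $\mathcal N(0,m)$, because $\dot g_u$ is a standard Gaussian vector independent of $g_u$. By Jensen's inequality, the integral $U$ satisfies
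$$\mathbb Ee^{2U/\sqrt n}\le e^{2\omega^2m/n}\le e^{B^2}.$$
By concentration, $\mathbb E\exp(B^2h(g_\omega)/n^{3/2})\le C$. The inequalities of Jensen and Cauchy–Schwarz then give $\mathbb Ee^{\nu/\sqrt n}\le C$. So $\nu(g)\le s\sqrt n$ outside an event of probability $Ce^{-s}$.

Fix such a $g$. For $j\ge1$, let $S_j=\{y:H_g(y)\ge h(g)-js\sqrt n\}$. The definition of $\nu$ gives
$$\mathbb E_{g'}\max_{y\in S_j}\frac{H_{g'}(y)}{\sqrt n}\le\frac{\nu(g)+js\sqrt n}B\le\frac{2js\sqrt n}B.$$

The variables $|\langle w,y\rangle|$ have a common mean, which is at most $\sqrt{2n}$. The difference between those at $y$ and $y'$ is bounded by the modulus of a centred Gaussian of variance $8d(y,y')$. The corresponding increment of $2H_{g'}/\sqrt n$ has variance at least $8d(y,y')$. Talagrand's comparison gives an absolute constant $C_0$ with
$$\mathbb E_w\max_{y\in S_j}|\langle w,y\rangle|\le\sqrt{2n}+C_0\,js\sqrt n/B.$$
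With $B=4C_0$, this is at most $js\sqrt n/2$.

If the event in the statement occurs at $y$, choose $j$ with $(j-1)s\sqrt n\le h(g)-H_g(y)<js\sqrt n$. Then $y\in S_j$ and $\langle w,y\rangle>js\sqrt n$. By concentration, the probability that this happens for some $j$ is at most $\sum_{j\ge1}e^{-j^2s^2/16}\le Ce^{-s}$. □

### 4.3 Lossless contraction

Among many distant near-optimal partitions of the other vertices, one strongly favours placing $u$ and $v$ apart. We show that no partition joining $u$ and $v$ can dominate a suitable extension of it.

**Theorem 3** *There are constants $\alpha,C>0$ such that the following holds for the Gaussian instance with $k=2$, $n$ large and $\lambda\le\alpha n$.*

*(a) With probability at least $1-Ce^{-\alpha\lambda}$, the set $\mathcal M$ contains at least $e^{\alpha\lambda}$ partitions that are pairwise at distance $d\ge\alpha n$.*

*(b) For every edge $uv$,*
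$$\tfrac13e^{-\lambda}\le\mathbb P(uv\text{ is safe})\le\mathbb P(uv\text{ is decided})\le Ce^{-\alpha\lambda}.$$

***Proof*** (a) Apply Lemma 1 with $\Delta=\varepsilon\lambda/16$. Each vector $x$ that it provides is either in $\mathcal M$ or dominated by some $y\in\mathcal M$. In the second case,
$$rn\,d(x,y)<H_g(y)-H_g(x)\le4\Delta\sqrt n,$$
so $d(x,y)<\varepsilon n/4$. The resulting members of $\mathcal M$ are pairwise more than $\varepsilon n/2$ apart.

(b) For $n\ge4$, a 2-partition contains at least $m/3$ edges. By symmetry between edges, $\mathbb P(uv\text{ is safe})\ge\frac13\mathbb P(|\mathcal M|=1)$. The lower bound follows from Theorem 1(c), since $\theta\le0.84\lambda$ and $r^2m/2\le\lambda/16$ when $\lambda\le n/4$.

For the upper bound, let the graph have $n+2$ vertices, which changes $\lambda=rn^{3/2}$ only by a factor $1+o(1)$. Let $H,h,d,D$ refer to the $n$ vertices other than $u$ and $v$. Put
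$$a=(g_{ui}-g_{vi})_i,\qquad b=(g_{ui}+g_{vi})_i.$$
Both vectors have law $\mathcal N(0,2I_n)$, and $a,b,g_{uv},H$ are independent. Give $u$ the sign $+1$, and let $y$ be the signs of the $n$ other vertices. The score is $H(y)+\langle a,y\rangle-g_{uv}$ if $u,v$ are separated, and $H(y)+\langle b,y\rangle+g_{uv}$ if they are joined.

*Choice of constants.* By Sudakov's inequality there is $\xi\in(0,1)$, depending only on $\varepsilon$, with the following property. If $Y$ consists of $N$ vectors pairwise at distance more than $\varepsilon n$, then
$$\mathbb E_a\max_{x\in Y}\langle a,x\rangle\ge4\xi\Lambda,\qquad\text{where }\Lambda=\sqrt{n\log N}.$$
Set $\rho=\xi^2/16$ and $\Delta=\rho\lambda/6$. Outside an event of probability $Ce^{-\alpha\lambda}$, Lemma 1 gives such a set $Y$, depending only on $H$, with $N\ge e^{\Delta/200}$ and $H\ge h-4\Delta\sqrt n$ on $Y$.

*A partition that favours separation.* Condition on $H$. For $x\in Y$, let
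$$\Psi_x(w)=\max_y\,[H(y)+\langle w,y\rangle-rD(x,y)],$$
where $y$ ranges over the vectors that differ from $x$ in at most $\rho n$ coordinates. Let $\mu_x=\mathbb E_a\Psi_x(a)$. Taking $y=x$ shows that $\mu_x\ge H(x)$.

The function $\Psi_x(w)-\langle w,x\rangle$ is $2\sqrt{\rho n}$-Lipschitz in $w$. Hence
$$\mathbb E_a\max_{x\in Y}\,[\mu_x+\langle a,x\rangle-\Psi_x(a)]\le\sqrt{8\rho n}\,\sqrt{2\log N}=\xi\Lambda.$$
It follows that $\max_{x\in Y}[\Psi_x(a)-\mu_x]$ has mean at least $3\xi\Lambda$. It is $\sqrt n$-Lipschitz in $a$, so it is at least $2\xi\Lambda$ except with probability $N^{-\xi^2/4}$.

Let $x$ attain this maximum. It depends only on $H$ and $a$. Given these, each of the two variables $\Psi_x(\pm b)+2g_{uv}$ has mean $\mu_x$, and is a $\sqrt{2n+4}$-Lipschitz function of a standard Gaussian vector. Each therefore reaches $\mu_x+2\xi\Lambda$ with probability at most $N^{-\xi^2/2}$.

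Now remove the conditioning, and use also Lemma 2 and the Gaussian tail of $g_{uv}$. Outside an event of probability $Ce^{-\alpha\lambda}$, we have
$$\Psi_x(a)>\max(\Psi_x(b),\Psi_x(-b))+2g_{uv},\tag{7}$$
$$\Psi_x(a)\ge h-4\Delta\sqrt n,\qquad\max_y\,[H(y)+\langle b,y\rangle]+2g_{uv}\le h+2\Delta\sqrt n.\tag{8}$$

*No joining partition dominates it.* Let $y$ attain $\Psi_x(a)$, and let $z$ be its extension that separates $u$ and $v$. Suppose that $z$ is dominated by a partition that joins $u,v$ and has signs $y'$ elsewhere. The $\ell^1$-distance between the two partitions is at least $D(y,y')$, so Property 1 gives
$$H(y')+\langle b,y'\rangle+2g_{uv}-rD(y,y')>H(y)+\langle a,y\rangle.$$
Subtract $rD(x,y)$ from both sides and use the triangle inequality:
$$H(y')+\langle b,y'\rangle+2g_{uv}-rD(x,y')>\Psi_x(a).\tag{9}$$
There are two cases.

* If $d(x,y')\le\rho n$, then $y'$ or $-y'$ is allowed in the definition of $\Psi_x$. Since $H$ and $D$ ignore a global sign, (9) contradicts (7).
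* If $d(x,y')>\rho n$, then $rD(x,y')\ge\rho\lambda\sqrt n=6\Delta\sqrt n$, and (9) contradicts (8).

So either $z\in\mathcal M$, or $z$ is dominated by a member of $\mathcal M$ that separates $u$ and $v$. Exchanging $a$ with $b$ and $g_{uv}$ with $-g_{uv}$ shows, with the same error probability, that some member of $\mathcal M$ joins them. □

**Corollary 2** *There is a constant $C$ such that the Gaussian instance with $k=2$ satisfies the following.*

*(a) If $\lambda\le\log\log n$, then w.h.p. some lossless pattern contracts $G$ to $n^{o(1)}$ vertices.*

*(b) If $\lambda\ge C\log n$, then w.h.p. no edge is decided, and only the empty pattern is lossless. At $\lambda=C\log n$, we still have $|\mathcal M|\le n^{C}$ w.h.p.*

***Proof*** Theorem 1(a) gives $\mathbb E|\mathcal M|\le e^{0.84\lambda}$. In case (a), it follows that w.h.p. $|\mathcal M|\le(\log n)^{0.9}$. The set of all safe edges is lossless by Property 2. Contracting it leaves one vertex per block of the common refinement of $\mathcal M$, hence at most $2^{|\mathcal M|}=n^{o(1)}$ vertices.

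For (b), apply Theorem 3(b) at $\lambda=C\log n$ with $C$ large, and take a union bound over the edges. An undecided edge stays undecided when $\lambda$ increases. The bound on $|\mathcal M|$ follows from Markov's inequality. □

## 5 Conclusion

On Gaussian instances with fixed $k$, the number of non-dominated partitions grows exponentially in $rn^{3/2}$ until it is exponential in $n$. For $k=2$, a logarithmic factor in the width separates near-total lossless contraction from none at all. Beyond that point no choice of pattern makes the contraction heuristic exact. A cautious summary by pairs that are always joined or always separated is then empty, even when the whole output has polynomial size.

Our bounds leave a factor $2$ in (2), and a gap between $\log\log n$ and $\log n$ in Corollary 2. Corollary 2(a) is an existence statement and gives no efficient way to find the pattern. Theorem 3 is proved only for Gaussian centres and $k=2$. For instances with planted groups we have only the upper bound of Theorem 1(a), and it remains open how strong the groups must be for safe edges to survive.
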